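# VC Dimensions of Principal Component Analysis: An Optimal Constant in the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Principal component analysis leads to the class of neighborhoods of $k$-dimensional affine subspaces of $\mathbb R^d$. Akama, Irie, Kawamura and Uwano placed its VC dimension between $1$ and $8.740\ldots$ times $(k+1)(d-k+1)$. We raise the lower constant to $2-o(1)$ as $k,d-k\to\infty$, which is best possible, and reduce the upper constant to $4.8$ for all $k$ and $d$. In particular, the VC dimension is asymptotic to $d^2/2$ when $k\sim d/2$. We also show that the constant $2$ is attained only in this balanced case, and that the constant is at least $3$ when the dimension or the codimension is large but $o(d)$.

**Keywords** VC dimensions · Principal component analysis · Gordan's theorem · Sign sequences

## 1 Introduction

Principal component analysis (PCA) fits to data in $\mathbb R^d$ a $k$-dimensional affine subspace $H$, with $\operatorname{dist}(x,H)^2$ as the loss at a point $x$. In Vapnik's theory [13], the number of samples needed for the empirical loss to be reliable is controlled by the VC dimension of the sublevel sets of the loss.

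**Definition 1.1** A class $\mathcal C$ of subsets of $\mathbb R^d$ *shatters* a finite set $X$ if every subset of $X$ has the form $X\cap B$ with $B\in\mathcal C$. The supremum of the sizes of shattered sets is written $\operatorname{VCdim}(\mathcal C)$.

**Definition 1.2** For $0\le k<d$, the class $\mathcal C_k^d$ consists of the *bands* $\{x\in\mathbb R^d:\operatorname{dist}(x,H)\le r\}$, where the *center* $H$ is a $k$-dimensional affine subspace and the *radius* $r$ is nonnegative.

Akama, Irie, Kawamura and Uwano [2] proved

$$(k+1)(d-k+1)\le \operatorname{VCdim}(\mathcal C_k^d)\le(8.740\ldots)(k+1)(d-k+1).\tag{1}$$

Their lower bound is roughly the number of parameters of a band. Related classes were later estimated up to unspecified constants in work on coresets [9, Sect. 6.2], but we know of no published improvement of (1). We prove that, for all $0\le k<d$,

$$2k(d-k-1)+\max\{k,d-k-1\}+2\ \le\ \operatorname{VCdim}(\mathcal C_k^d)\ \le\ 4.8\,(k+1)(d-k+1).\tag{2}$$

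As $k,d-k\to\infty$, the left-hand side is asymptotically twice that of (1). No larger factor holds for all $k$, because

$$\binom d2+2\le\operatorname{VCdim}\bigl(\mathcal C^d_{\lfloor d/2\rfloor}\bigr)\le\binom{d+2}2.\tag{3}$$

For comparison, Akama and Irie [1] showed that the class of all ellipsoids has VC dimension $d(d+3)/2$. Half-dimensional bands thus shatter asymptotically as many points as ellipsoids do, with half as many parameters.

One might guess from (3) that the VC dimension is always asymptotic to $2k(d-k)$. This is false. Among sequences with $k,d-k\to\infty$, it holds if and only if $k/d\to1/2$. Moreover,

$$\operatorname{VCdim}(\mathcal C_k^d)\ge(3-o(1))\,k(d-k)\quad\text{if } h:=\min\{k,d-k\}\to\infty\text{ and }h/d\to0.\tag{4}$$

The lower bound in (2) exceeds that in (1) whenever $k\ge1$ and $d-k\ge4$. A separate construction treats small codimensions, so that for large $d$ the lower bound is improved for every $1\le k\le d-2$. For $k=0$ it was already exact. For $k=d-1$ we improve only the upper bound.

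The factor $2$ is related to the theorems of Wendel [14] and Cover [7], by which a generic $n$-dimensional subspace of $\mathbb R^{2n}$ meets half of the orthants. Shattering requires all the orthants. In Sect. 2 we arrange that turning the center through a right angle in one plane replaces the relevant subspace by its orthogonal complement, which meets the other half. The factor $3$ comes from terms that are quadratic in the parameters. Section 3 counts sign sequences of quadratic polynomials, Sect. 4 derives the upper bounds, and Sect. 5 compares the results.

## 2 The Lower Bounds

It is convenient to leave the linear part of the squared distance unconstrained. For $k,l\ge0$, let $\mathcal P_{k,l}$ be the set of functions

$$f(x)=x^\top Px+g(x)\qquad(x\in\mathbb R^{k+l}),$$

where $P$ is an orthogonal projection of rank $l$ and $g$ is any affine function. We say that $\mathcal P_{k,l}$ shatters $X$ if every map $X\to\{\pm1\}$ is the sign of such a function. Let $p(k,l)$ be the largest size of a shattered set.

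The evaluations at the points of a shattered set are linearly independent on the polynomials of degree at most $2$. Indeed, a nontrivial relation $\sum_x\lambda_xf(x)=0$ would prevent $f(x)$ from having the sign of $\lambda_x$ for all nonzero $\lambda_x$. This gives the standard bound

$$p(k,l)\le\binom{k+l+2}{2}.\tag{5}$$

**Lemma 2.1** *For $0\le k<d$, we have $p(k,d-k-1)+1\le\operatorname{VCdim}(\mathcal C_k^d)\le p(k,d-k)$.*

*Proof* The function $\operatorname{dist}(x,H)^2-r^2$ belongs to $\mathcal P_{k,d-k}$. Slightly increasing $r$ makes it nonzero on a given finite set without changing the subset cut out. This proves the second inequality.

For the first, let $\mathcal P_{k,d-k-1}$ shatter $X\subseteq\mathbb R^{d-1}$. Write a function realizing given signs as

$$f(x)=x^\top Px+\langle u+v,x\rangle+c,\qquad u\in\ker P,\quad v\in\operatorname{im}P.$$

For real $t$ with $|t|$ large, put $\kappa=1+\|u\|^2/(4t^2)$ and

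$$H_t=\Bigl\{(x,w)\in\mathbb R^{d-1}\times\mathbb R:\ Px=-\frac v2,\ \ w+t+\frac{\langle u,x\rangle}{2t}=0\Bigr\},\qquad r_t^2=\frac{\|v\|^2}4+\frac{t^2}\kappa-c.$$

Then $\dim H_t=k$ and $r_t^2>0$. The normal vector $(u/(2t),1)$ is orthogonal to $\operatorname{im}P\times\{0\}$. Hence, for fixed $(x,w)$,

$$\begin{aligned}\operatorname{dist}((x,w),H_t)^2-r_t^2&=\Bigl\|Px+\frac v2\Bigr\|^2+\frac1\kappa\Bigl(w+t+\frac{\langle u,x\rangle}{2t}\Bigr)^2-r_t^2\\&=f(x)+w^2+2tw+O(1/|t|).\end{aligned}$$

For large $|t|$, this has the signs of $f$ on $X\times\{0\}$ and the sign of $t$ at $(0,1)$. So $\mathcal C_k^d$ shatters these $|X|+1$ points. □

### 2.1 Two Points per Parameter

Gordan's theorem says that if a subspace $E^\perp$ contains no vector with all coordinates positive, then $E$ contains a nonzero vector with all coordinates nonnegative. We use the following standard consequence.

**Lemma 2.2** *Let $E\subseteq\mathbb R^{2n}$ be an $n$-dimensional subspace in which every nonzero vector has fewer than $n$ zero coordinates. Then every open orthant meets $E$ or $E^\perp$.*

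*Proof* After reflecting coordinates, we may consider the positive orthant. If $E^\perp$ misses it, take a nonzero $w\ge0$ in $E$. By assumption, $E$ projects bijectively onto any $n$ coordinates. So some $w'\in E$ equals $1$ wherever $w$ vanishes, and $w+\varepsilon w'$ is positive for small $\varepsilon>0$. □

As in [2], the lower bound follows from a recurrence. Ours increases the dimension and the codimension together.

**Theorem 2.3** *For all $k,l\ge0$,*

$$p(k+1,l+1)\ge p(k,l)+2(k+l)+3.$$

*Proof* Put $n=k+l$. Let $X\subseteq\mathbb R^n$ be a shattered set of size $p(k,l)$, and fix one realizing function for each choice of signs on $X$. Only finitely many projections $P$ occur in these functions.

We first prepare the two new coordinates. Let $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(6/5,3/5)$. For a symmetric $2\times2$ matrix $S$, put

$$q_S(z)=z^\top Sz-\langle(S_{11},S_{22}),z\rangle.$$

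Then $q_S(z_1)=q_S(z_2)=0$. For $\nu=(\cos\varphi,\sin\varphi)$ we have

$$q_{\nu\nu^\top}(z_3)=\tfrac6{25}(\cos2\varphi+3\sin2\varphi).\tag{6}$$

This function has simple zeros at two angles $\varphi_0$ and $\varphi_0+\pi/2$. Let $\nu$ and $\tau$ be the corresponding unit vectors. They are orthogonal, and none of their coordinates is zero.

For each of our projections $P$, consider the $n$-dimensional space of $n\times2$ matrices

$$E_P=\{u\nu^\top+v\tau^\top:\ u\in\ker P,\ v\in\operatorname{im}P\}.$$

Its orthogonal complement in $\mathbb R^{n\times 2}$ is obtained by exchanging $\nu$ and $\tau$. Both $B\mapsto Bz_1$ and $B\mapsto Bz_2$ map $E_P$ isomorphically onto $\mathbb R^n$.

Let $(\xi_{i1})_{i\le n}$ be the standard basis of $\mathbb R^n$, and let $(\xi_{i2})_{i\le n}$ be a uniformly random orthonormal basis. The $2n$ numbers $\xi_{ij}^\top Bz_j$ are orthonormal coordinates of $B\in\mathbb R^{n\times2}$. Suppose $B\in E_P$. The vanishing of $a$ specified coordinates with $j=1$ confines $Bz_2$ to a fixed subspace of dimension $n-a$. The vanishing of $n-a$ specified coordinates with $j=2$ confines it to a uniformly random subspace of dimension $a$. Almost surely these subspaces meet only in $0$. We may therefore fix the second basis so that every $E_P$ satisfies the hypothesis of Lemma 2.2 in these coordinates.

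We claim that for large $\Lambda$, the class $\mathcal P_{k+1,l+1}$ shatters the $|X|+2n+3$ points

$$(x,0)\ \ (x\in X),\qquad(\xi_{ij},\Lambda z_j)\ \ (i\le n,\ j=1,2),\qquad(0,\Lambda z_j)\ \ (j=1,2,3).$$

Prescribe signs $\sigma_x,\sigma_{ij},\sigma_j$ for them, and let $f(x)=x^\top Px+g(x)$ be the chosen function with signs $\sigma_x$. By Lemma 2.2, after exchanging $\nu$ and $\tau$ if necessary, there are $u\in\ker P$ and $v\in\operatorname{im}P$ such that $B=u\nu^\top+v\tau^\top$ satisfies

$$\operatorname{sgn}(\xi_{ij}^\top Bz_j)=\sigma_{ij}\quad\text{for all }i,j.$$

Now rotate the frame $(\nu,\tau)$ slightly, keeping $u$ and $v$ fixed. These signs persist. Since the zeros of (6) are simple, we can choose the direction of rotation so that $q_{\nu\nu^\top}(z_3)$ has sign $\sigma_3$.

Put

$$P_0=\begin{pmatrix}P&0\\0&\nu\nu^\top\end{pmatrix},\qquad D=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

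From $PB+B\nu\nu^\top=B$ we get $P_0D+DP_0=D$, and hence $P_0DP_0=0$. So the skew-symmetric matrix $K=DP_0-P_0D$ satisfies $KP_0-P_0K=D$. Consequently

$$P_\varepsilon=e^{\varepsilon K}P_0e^{-\varepsilon K}=P_0+\varepsilon D+O(\varepsilon^2)$$

is an orthogonal projection of rank $l+1$. Write $P_\varepsilon=\begin{pmatrix}P'&B'\\B'^\top&S\end{pmatrix}$ and $\tilde f(x)=x^\top P'x+g(x)$. Fix $\varepsilon>0$ so small that

$$\operatorname{sgn}\tilde f(x)=\sigma_x\ \ (x\in X),\qquad\operatorname{sgn}(\xi_{ij}^\top B'z_j)=\sigma_{ij},\qquad\operatorname{sgn}q_S(z_3)=\sigma_3.$$

Let $c=(\sigma_1-\tilde f(0),\,\sigma_2-\tilde f(0))$. None of the choices so far depends on $\Lambda$. The function

$$F(x,z)=(x,z)^\top P_\varepsilon(x,z)+g(x)+\bigl\langle \Lambda^{-1}c-\Lambda(S_{11},S_{22}),\,z\bigr\rangle$$

belongs to $\mathcal P_{k+1,l+1}$ and satisfies

$$F(x,\Lambda z)=\tilde f(x)+\langle c,z\rangle+2\Lambda\,x^\top B'z+\Lambda^2q_S(z).$$

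Thus, for $j=1,2$,

$$\begin{aligned}F(x,0)&=\tilde f(x),&F(\xi_{ij},\Lambda z_j)&=2\Lambda\,\xi_{ij}^\top B'z_j+O(1),\\F(0,\Lambda z_j)&=\sigma_j,&F(0,\Lambda z_3)&=\Lambda^2q_S(z_3)+O(1).\end{aligned}$$

All signs are as prescribed once $\Lambda$ is large. There are finitely many prescriptions, so one $\Lambda$ serves for all. □

**Corollary 2.4** *For $0\le k<d$,*

$$\operatorname{VCdim}(\mathcal C_k^d)\ge2k(d-k-1)+\max\{k,d-k-1\}+2.$$

*Proof* We show that $p(k,l)\ge2kl+\max\{k,l\}+1$. This holds when $kl=0$, since an affine function takes arbitrary values at $k+l+1$ affinely independent points. Increasing both $k$ and $l$ by one increases the right-hand side by $2(k+l)+3$, so Theorem 2.3 gives the general case. Now apply Lemma 2.1. □

For $k=\lfloor d/2\rfloor$ this bound equals $\binom d2+2$. Together with (5) and Lemma 2.1, it proves (3).

Lemma 2.1 spends one normal direction, which matters when $d-k$ is small. In that range we use the following fact, which Alon, Frankl and Rödl [3] used to realize set systems by half-spaces.

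> (∗) A sequence $(\sigma_i)$ of signs with fewer than $n$ sign changes has the form $(\operatorname{sgn}Q(i))$ for a real polynomial $Q$ of degree less than $n$.

To see this, place one root at each sign change.

**Proposition 2.5** *If $1\le m=d-k\le k$, then $\operatorname{VCdim}(\mathcal C_k^d)\ge2m(k-m+1)$.*

*Proof* Put $n=k-m+1$ and write points of $\mathbb R^d$ as $(y,w_1,\dots,w_m)\in\mathbb R^{n-1}\times(\mathbb R^2)^m$. For $1\le a\le m$ and $1\le i\le2n$, define $x_{ai}$ as follows. Take $y=y_i=(i,i^2,\dots,i^{n-1})$, let $w_a$ be $(\sqrt2,0)$ for odd $i$ and $(0,\sqrt2)$ for even $i$, and let the other $w_b$ vanish.

Given $s_a\in\{\pm1\}$ and affine functions $g_a$, let $H$ be defined by the $m$ equations

$$\langle(1,s_a),w_a\rangle/\sqrt2+\varepsilon g_a(y)=0.$$

Their normals have Gram matrix $I+O(\varepsilon^2)$, so

$$\operatorname{dist}(x_{ai},H)^2-1=2\varepsilon s_a^{\,i-1}g_a(y_i)+O(\varepsilon^2).$$

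For prescribed signs $\sigma_{ai}$ and fixed $a$, the sequences $(\sigma_{ai})_i$ and $((-1)^{i-1}\sigma_{ai})_i$ have $2n-1$ sign changes in total. One of them has fewer than $n$. By (∗), we can choose $s_a$ and $g_a$ so that the right-hand side has sign $\sigma_{ai}$ for all $i$ when $\varepsilon>0$ is small. □

Using Corollary 2.4 for $d-k\ge\sqrt d$ and Proposition 2.5 otherwise, we obtain

$$\operatorname{VCdim}(\mathcal C_k^d)\ge(1-o(1))(2k+1)(d-k)\qquad(d\to\infty),$$

uniformly in $k$.

### 2.2 Three Points per Parameter

We next consider products of two linear forms in separate variables. These are known as parity machines, and their capacity for random labels has been studied in [4, 10]. We need a statement for all labels. The proportion $1/3$ that drives the proof also appears in the greedy bisection of random 4-regular graphs [8].

**Lemma 2.6** *For each $\gamma<3$ there are positive integers $n$ and $N\ge2\gamma n$, and vectors $y_i,y_i'\in\mathbb R^n$ $(1\le i\le N)$, such that every element of $\{\pm1\}^N$ has the form*

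$$\bigl(\operatorname{sgn}(\langle u,y_i\rangle\langle u',y_i'\rangle)\bigr)_{i\le N}\qquad\text{with }u,u'\in\mathbb R^n.$$

*Proof* Let $T$ be a large multiple of $6$, and write $[T]=\{1,\dots,T\}$. Define the *smoothing* $\bar w$ of $w\in\{\pm1\}^T$ by the recursive median rule

$$\bar w_1=w_1,\qquad\bar w_j=\operatorname{majority}(\bar w_{j-1},w_j,w_{j+1})\ \ (1<j<T),\qquad\bar w_T=w_T.$$

Negating $w$ negates $\bar w$.

Let $w$ be uniformly random. Call $j\ge 2$ a *conflict* if $w_j\ne\bar w_{j-1}$. This event depends only on $w_1,\dots,w_j$, and we denote its probability by $\pi_j$. For $1<j<T$ there are two cases.

- If $j$ is a conflict, then $\bar w_j=w_{j+1}$, so $j+1$ is not a conflict. Exactly one of $\bar w_j\ne\bar w_{j-1}$ and $\bar w_j\ne w_j$ holds, each with conditional probability $1/2$.
- If $j$ is not a conflict, then $\bar w_j=\bar w_{j-1}=w_j$, and $j+1$ is a conflict with conditional probability $1/2$.

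Thus $\pi_2=1/2$ and $\pi_{j+1}=(1-\pi_j)/2$. This gives $\pi_j=\frac13+\frac16(-\frac12)^{j-2}$ and $\sum_{j=2}^{T-1}\pi_j\le T/3$. So the number of sign changes of $\bar w$, and the number of positions where $\bar w$ differs from $w$, both have expectation at most $T/6+1$.

Put $M=3T^2$ and $\Omega=[T]^T\times[M]$. Our index set is $\Omega\times[T]$, of size $N=T|\Omega|$. For $t\in[T]$, a *$t$-line* consists of $T$ elements of $\Omega$ that differ only in the $t$th coordinate, ordered by that coordinate. We fix two orderings of the index set, each a concatenation of $N/T$ strings of length $T$. In the first, the strings are the sets $\ell\times\{t\}$ with $\ell$ a $t$-line. In the second, they are the sets $\{\omega\}\times[T]$.

Let signs $\sigma_t(\omega)$ be prescribed. Choose independent uniform signs $\beta_0(\omega)$. For $t=1,\dots,T$ in turn, let $\alpha_t$ be the smoothing of $\sigma_t\beta_{t-1}$ along each $t$-line, and put $\beta_t=\sigma_t\alpha_t$. Then $\alpha_t\beta_t=\sigma_t$. Also, $\beta_t$ differs from $\beta_{t-1}$ exactly where the smoothing altered an entry.

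By induction, $\beta_t(\omega)$ is an odd function of those $\beta_0(\omega')$ for which $\omega'$ agrees with $\omega$ outside the first $t$ coordinates. The values of $\beta_{t-1}$ along a $t$-line therefore depend on disjoint sets of initial signs, and they are independent and uniform. So every sequence that we smooth is uniformly distributed, whatever $\sigma$ is.

Let $Z$ count the sign changes of $\alpha$ within the strings of the first ordering. Let $Z'$ count those of $\beta$ within the strings of the second. Both have expectation at most $N/6+N/T$. Grouping by the last coordinate of $\omega$ expresses each as a sum of $M$ independent variables with values in $[0,N/M]$, so each has variance at most $N^2/M$. By Chebyshev's inequality, each exceeds its expectation by more than $N/T$ with probability at most $1/3$. Hence some choice of $\beta_0$ gives $Z,Z'\le N/6+2N/T$.

Including the junctions between strings, $\alpha$ and $\beta$ then have fewer than

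$$n=N/6+3N/T$$

sign changes in their respective orderings. If an index $i$ has positions $a$ and $b$ in the two orderings, put $y_i=(1,a,\dots,a^{n-1})$ and $y_i'=(1,b,\dots,b^{n-1})$. These vectors do not depend on $\sigma$, and (∗) provides $u$ and $u'$. Finally, $N/(2n)=(1/3+6/T)^{-1}$ tends to $3$ as $T\to\infty$. □

We now place many copies of this configuration in one projection. To keep them from interfering, we use quadratic weights of the kind used by Strassen [12] to degenerate matrix multiplication into independent products.

**Theorem 2.7** *For each $\varepsilon\in(0,1)$ there is $C>0$ such that*

$$p(k,l)\ge2kl+(1-\varepsilon)\,j\,|k-l|$$

*for all integers $k,l,j$ with $C\le j\le\min\{k,\,l,\,|k-l|/C\}$.*

*Proof* Put $\Delta=|k-l|$. By Theorem 2.3, $p(k,l)-2kl$ does not decrease when $k$ and $l$ both increase by one. So we may assume that $\{k,l\}=\{j,j+\Delta\}$.

Apply Lemma 2.6 with $\gamma=3-\varepsilon/2$, and rescale the vectors so that $\|y_i\|^2=\|y_i'\|^2=1/2$. Take $C>3n$, and put

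$$r=j-2n,\qquad q=\lfloor(\Delta/n-j)/2\rfloor.$$

Then $r\ge(1-3n/C)j$ and $q\ge(1-3n/C)\Delta/(2n)$, while $(2q+r)n\le\Delta$.

Among the coordinates of $\mathbb R^{j+\Delta}$, choose disjoint blocks of size $n$: *left* blocks indexed by $a\in[q]$ and *right* blocks indexed by $b\in[q+r]$. Call $(a,b)$ *admissible* if $a\in[q]$ and $b-a\in[r]$. For admissible $(a,b)$ and $i\in[N]$, let $x_{abi}$ be the unit vector with $y_i$ in the left block $a$, with $y_i'$ in the right block $b$, and with zeros elsewhere.

Prescribe signs $\sigma_{abi}$ for these $Nqr$ points. For each admissible pair, choose $u_{a,b}$ and $u'_{a,b}$ realizing $(\sigma_{abi})_i$ as in Lemma 2.6. For other pairs let these vectors be zero. For $\eta>0$, let $U_a$ and $U'_b$ be the $r\times n$ matrices whose $t$th rows are

$$\eta^{t^2+2at}\,u_{a,a+t}^\top\qquad\text{and}\qquad\eta^{-2bt}\,(u'_{b-t,b})^\top,$$

respectively. For admissible $(a,b)$,

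$$\eta^{(b-a)^2}\langle U_ay_i,U_b'y_i'\rangle=\sum_{t=1}^r\eta^{(b-a-t)^2}\langle u_{a,a+t},y_i\rangle\langle u'_{b-t,b},y_i'\rangle.$$

As $\eta\to0$, only the term $t=b-a$ survives. Fix $\eta$ so small that every such sum has sign $\sigma_{abi}$.

Choose $\theta$ larger than all eigenvalues of the matrices $U_a^\top U_a$ and $U_b'^\top U'_b$. Let $A$ be the $j\times(j+\Delta)$ matrix whose columns in the left block $a$ and in the right block $b$ are, respectively,

$$A_a=\begin{pmatrix}U_a\\(\theta I-U_a^\top U_a)^{1/2}\\0\end{pmatrix},\qquad A'_b=\begin{pmatrix}U_b'\\0\\(\theta I-U_b'^\top U_b')^{1/2}\end{pmatrix},$$

and whose other columns vanish. Then $A_a^\top A_a=A_b'^\top A_b'=\theta I$ and $A_a^\top A_b'=U_a^\top U_b'$. Hence

$$\|Ax_{abi}\|^2-\theta=2\langle U_ay_i,U_b'y_i'\rangle$$

has sign $\sigma_{abi}$.

For small $\delta>0$, the $j\times(k+l)$ matrix $F=\bigl(\delta A,\ (I-\delta^2AA^\top)^{1/2}\bigr)$ has orthonormal rows. So $\Pi=F^\top F$ is an orthogonal projection of rank $j$. At the unit vector $x=(x_{abi},0)\in\mathbb R^{k+l}$, the two numbers

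$$x^\top\Pi x-\delta^2\theta\qquad\text{and}\qquad x^\top(I-\Pi)x-1+\delta^2\theta$$

have signs $\sigma_{abi}$ and $-\sigma_{abi}$. The first expression belongs to $\mathcal P_{k,l}$ if $l=j$, and the second does if $k=j$. Since the signs were arbitrary,

$$p(k,l)\ge Nqr\ge(3-\varepsilon/2)(1-3n/C)^2j\Delta.$$

On the other hand, $2kl=2j(j+\Delta)\le(2+2/C)j\Delta$. The assertion follows for large $C$. □

## 3 A Bound on Sign Sequences of Quadratic Polynomials

The upper bound in [2] rests on a refinement of Warren's theorem. We instead count critical points of a logarithmic potential. For arrangements in the whole space, this is a known way to bound the number of regions; see Catanese, Hoşten, Khetan and Sturmfels [6], and Breiding, Sturmfels and Wang [5, Corollary 8]. We give a proof of the version with equality constraints that we need.

We use the bihomogeneous Bézout bound [11]. Consider $m+m'$ polynomial equations on $\mathbb C^m\times\mathbb C^{m'}$, where the $i$th has degree at most $d_i$ in the first group of variables and at most $d_i'$ in the second. The number of isolated solutions is at most the coefficient of $a^mb^{m'}$ in $\prod_i(d_ia+d_i'b)$.

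**Theorem 3.1** *Let $f_1,\dots,f_s,g_1,\dots,g_t$ be real polynomials of degree at most $2$ in $L+t$ variables. Let $V$ be the set of common real zeros of the $g_j$ at which their gradients are linearly independent. Then the number of elements of $\{\pm1\}^s$ of the form $(\operatorname{sgn}f_i(x))_i$ with $x\in V$ is at most*

$$(5/4)^{s+1}\,9^L\,(9/4)^t.$$

*Proof* Choose a witness in $V$ for each such sequence. The map $g=(g_1,\dots,g_t)$ is a submersion at each witness. So for every sufficiently small $\eta\in\mathbb R^t$, all these sequences still occur on $g^{-1}(\eta)$. By Sard's theorem, we may replace $g$ by $g-\eta$ and assume that $0$ is a regular value. Then $V=g^{-1}(0)$ is closed. Put $f_0(x)=R-\|x\|^2$, with $R$ so large that every sequence has a witness where $f_0>0$.

For $c\in\mathbb R^{L+t}$, consider the following square system in $x$ and $(\mu_0,\dots,\mu_s,\lambda_1,\dots,\lambda_t)$:

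$$\mu_if_i(x)=1\ \ (0\le i\le s),\qquad g_j(x)=0\ \ (1\le j\le t),\tag{7}$$

$$\sum_i\mu_i\nabla f_i(x)+\sum_j\lambda_j\nabla g_j(x)=c.\tag{8}$$

The equations (7) have independent differentials at their real solutions, so they define a manifold of dimension $L+t$. Choose $c$ to be a regular value of the left-hand side of (8) on this manifold. The Jacobian of (7)–(8) is then invertible at every real solution. Hence every real solution is isolated among the complex solutions.

Let $\sigma$ be one of our sequences. On the compact set

$$\{x\in V:\ f_0(x)\ge0,\ \ \sigma_if_i(x)\ge0\ (1\le i\le s)\},$$

the function $e^{-\langle c,x\rangle}|f_0(x)\cdots f_s(x)|$ has a positive maximum. All the inequalities are strict at a maximizer. Lagrange's rule, applied to the logarithm, gives a real solution of (7)–(8) with sign sequence $\sigma$. Distinct sequences thus give distinct isolated solutions.

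The three kinds of equations have bidegrees at most $(2,1)$, $(2,0)$ and $(1,1)$. So the number of isolated solutions is at most the coefficient of $a^L$ in

$$2^t(1+2a)^{s+1}(1+a)^{L+t}.$$

All coefficients of this polynomial are nonnegative. Evaluating at $a=1/8$ bounds the coefficient by $8^L2^t(5/4)^{s+1}(9/8)^{L+t}$, which is the stated number. □

## 4 The Upper Bounds

Following [2], we describe a projection by a triangular orthonormal frame of its image or its kernel, whichever is smaller.

**Lemma 4.1** *With $h=\min\{k,l\}$, we have*

$$p(k,l)\le4.675\,(k+1)(l+1)+0.863\,(h+1)^2.$$

*Proof* Put $d=k+l$, and let $x_1,\dots,x_s$ be shattered. The members of $\mathcal P_{k,l}$ have the form

$$\|F^\top x\|^2+g(x)\quad\text{if }h=l,\qquad\|x\|^2-\|F^\top x\|^2+g(x)\quad\text{otherwise},$$

where $F$ is a $d\times h$ matrix with $F^\top F=I$. A small perturbation preserves the signs at the $x_i$, so we may assume that the top $h\times h$ block $W$ of $F$ is invertible. Multiplying $F$ on the right by an orthogonal matrix, we may also assume that $W$ is lower triangular.

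Take as variables the entries of $F$ on or below the diagonal and the $d+1$ coefficients of $g$. The values at the $x_i$ have degree at most $2$ in these variables. The condition $F^\top F=I$ consists of $t=\binom{h+1}2$ quadratic equations. The number of variables is $L+t$, where

$$L=dh-\binom h2+d+1-\binom{h+1}2=(k+1)(l+1).$$

The gradients of the equations are independent whenever $W$ is invertible. Indeed, the derivative of $F^\top F$ in a lower triangular direction $\dot W$ is $W^\top\dot W+\dot W^\top W$. If this vanishes, then $\dot WW^{-1}$ is both skew-symmetric and lower triangular, so $\dot W=0$. The derivative therefore has rank $t$.

Theorem 3.1 now gives $2^s\le(5/4)^{s+1}9^L(9/4)^t$, that is,

$$s\le\frac{L\log9+t\log(9/4)+\log(5/4)}{\log(8/5)}\le4.675L+1.726t+0.475.$$

Since $1.726t+0.475\le0.863(h+1)^2$, the lemma follows. □

**Theorem 4.2** *For $0\le k<d$, we have $\operatorname{VCdim}(\mathcal C_k^d)\le4.8\,(k+1)(d-k+1)$.*

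*Proof* By Lemma 2.1 it suffices to bound $p(k,d-k)$. Let $L=(k+1)(d-k+1)$, and let $\rho\le1$ be the ratio of the smaller of these two factors to the larger. If $\rho\le1/7$, Lemma 4.1 gives the bound $(4.675+0.863\rho)L<4.8L$. If $\rho>1/7$, then (5) gives the bound

$$\frac{(d+2)^2}2=\frac{(1+\rho)^2}{2\rho}L\le\frac{32}7L<4.8L.\qquad\square$$

Corollary 2.4 and Theorem 4.2 together prove (2).

## 5 Discussion and Future Work—Dependence on the Ratio $k/d$

Write

$$R(k,d)=\frac{\operatorname{VCdim}(\mathcal C_k^d)}{(k+1)(d-k+1)}.$$

The preceding bounds show that the limiting behavior of this ratio depends on $k/d$.

**Theorem 5.1** *Suppose that $k\to\infty$, $d-k\to\infty$ and $k/d\to\alpha\in[0,1]$.*

(a) *If $\alpha=1/2$, then $R(k,d)\to2$.*

(b) *If $\alpha\ne1/2$, then $\liminf R(k,d)>2$.*

(c) *If $\alpha\in\{0,1\}$, then $3\le\liminf R(k,d)\le\limsup R(k,d)\le4.675$.*

*Proof* Part (a) follows from Corollary 2.4, Lemma 2.1 and (5).

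Suppose $\alpha\ne1/2$ and put $l=d-k-1$. Fix $\varepsilon\in(0,1)$, take $C$ from Theorem 2.7, and let $j=\lfloor\min\{k,l,|k-l|/C\}\rfloor$. Then $j\to\infty$, so Lemma 2.1 and Theorem 2.7 give

$$R(k,d)\ge2+(1-\varepsilon)\frac{j\,|k-l|}{kl}-o(1).$$

Since $|k-l|\sim|1-2\alpha|d$, the fraction is bounded away from zero. This proves (b).

If $\alpha\in\{0,1\}$, then eventually $j=\min\{k,l\}$, and the fraction tends to $1$. Letting $\varepsilon\to0$ gives the lower bound in (c), and hence (4). The upper bound in (c) follows from Lemmas 2.1 and 4.1. □

The eigenvalue tail estimates of [2, Theorem 5.1] use the VC dimension only through an upper bound, so $8.740\ldots$ may be replaced there by $4.8$. By Theorem 5.1(c), no bound on the VC dimension that is valid for all $k$ and $d$ can bring this constant below $3$.

Two questions remain open. The first is whether $R(k,d)$ has a limit when $\alpha\ne1/2$, and what it is. The second is whether $\operatorname{VCdim}(\mathcal C_k^d)\sim d^2/2$ holds for all $\alpha$ in an interval around $1/2$. Such an interval could not reach $0$ or $1$, by Theorem 4.2.
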